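# How many tapers does a spectral estimate on a sphere need?

Claude

*Autonomous unpublished manuscript*

## S U M M A R Y

The spherical multitaper method averages about $K=(A/4\pi)(L+1)^2$ tapered spectra, where $A$ is the area of the region and $L$ is the bandwidth. At high degree, however, it lowers the variance only by a factor of order $L$. We determine how well one can do with $N$ tapers. The data are Gaussian and isotropic, with a spectrum that is flat across the coupling band. The tapers are real and bandlimited, with non-negative weights.

(i) Fix a region and let $L\to\infty$ with $N/K\to0$. Among tapers that asymptotically reproduce the coupling matrix and the uniform coverage of the full estimate, the least variance is asymptotic to the full multitaper variance plus $1/N$ times the periodogram variance. This holds uniformly in the degree, and random combinations of Slepian functions attain it. At degrees $l\ge L$, a number of tapers of order $\sqrt K$ is therefore necessary and sufficient to come within a fixed factor of the full estimate.

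(ii) At degrees $l\ge L$, every set of $N\ge3$ tapers obeys an explicit inequality in which a $1/N$ penalty and a $1/(2L+1)$ penalty are added. Its remainder is optimal up to a factor of order $\sqrt{\ln N}$.

(iii) For a fixed region, $L\to\infty$ and $l/L\to\infty$, we find the least asymptotic variance of any $N$ tapers concentrated in the region. For the whole sphere it is $1/(2L+1)+1/N$ times the untapered variance.

## 1 I N T R O D U C T I O N

A multitaper estimate (Thomson 1982) multiplies the data by several windows and averages the resulting spectra. For a time series, $N$ orthogonal tapers divide the variance by about $N$, until the supply of well-concentrated tapers runs out at the Shannon number. Wieczorek & Simons (2005, 2007) and Dahlen & Simons (2008) carried the method to the sphere, using spherical Slepian functions (Simons et al. 2006). Dahlen & Simons, hereafter DS, use a number of tapers that grows as $L^2$, and find that the high-degree variance falls only as $1/(2L+1)$. Each taper costs a spherical harmonic transform. We ask how many are needed, and which ones.

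The closest earlier work keeps the Slepian functions themselves as tapers. Wieczorek & Simons (2007) optimize their weights, and observe numerically that correlations between the tapered spectra slow the decrease of the variance. Marceca et al. (2026) prove that the method attains minimax rates for smooth spectra. For the first $N$ spacelimited Slepian tapers their error bound has a term proportional to $L^3/N^2$, and they take $N$ somewhat below the Shannon number. They also note that averaging afterwards over adjacent degrees permits a smaller bandwidth; such estimators lie outside the class studied here. In Cartesian geometry, Andén & Romero (2020) replace the Slepian tapers by another basis of their span, found from a random start, without reducing their number. We know of no earlier determination of the least variance attainable on a sphere with a given number of freely chosen tapers.

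Several of our tools are borrowed. The random tapers are a form of stochastic trace estimation (Girard 1989; Hutchinson 1989). Inequality (10) is a weighted form of the rank bound of Welch (1974). Splitting a Coulomb-like kernel into a positive part and a positive definite part goes back to Onsager (1939).

## 2 P R E L I M I N A R I E S

Points of the unit sphere $\Omega$ are written $x,y$. Integrals, norms and inner products refer to $dx=d\Omega/4\pi$ unless otherwise indicated. The angle $\theta$ between two random points has distribution $d\nu=\frac12\sin\theta\,d\theta$. The region $R$ is any measurable set of fractional area $f=A/4\pi>0$, and $\rho_R=1_R/f$. The projector onto degree $p$ is $\mathsf P_p$. Positive constants $c,C$ may depend on $R$.

### 2.1 Zonal kernels

A kernel $V(\theta)$ acts on degree $p$ as multiplication by $\hat V(p)=\int V P_p(\cos\theta)\,d\nu$. It is *positive definite* if every $\hat V(p)\ge0$. Products of continuous positive definite kernels are positive definite. If $V\ge0$ pointwise, its operator norm equals its mean $\hat V(0)$. We shall use

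$$
W_l=(2l+1)P_l^2(\cos\theta),\qquad W_\infty=\frac{2}{\pi\sin\theta},\qquad F_\delta=\frac{2}{\pi\sqrt{\sin^2\theta+\delta^2}}. \tag{1}
$$

The first two have mean one. The third increases to $W_\infty$ as $\delta\downarrow0$, and it is positive definite because its power series in $\cos\theta$ has non-negative coefficients.

Let $a_j=4^{-j}\binom{2j}{j}=|P_{2j}(0)|$. Then $\hat W_\infty(2j)=a_j^2$, and the product formula of Adams (1878) gives

$$
\hat W_l(2j)=\frac{(2l+1)\,a_j^2\,a_{l-j}}{(2l+2j+1)\,a_{l+j}}=a_j^2\prod_{i=1}^{j}\left[1+\frac{4i-1}{(2l+1)^2-4i^2}\right],\qquad 0\le j\le l. \tag{2}
$$

All other coefficients vanish. Thus $0\le\hat W_l(p)\le1$ and $\hat W_l(p)\to\hat W_\infty(p)$. Bernstein's inequality and Laplace's formula (Szegő 1975, Theorems 7.3.3 and 8.21.2) give

$$
W_l\le2\omega_l,\qquad\text{where}\qquad \omega_l=\min(l+1,\,1/\sin\theta), \tag{3}
$$

$$
P_l(\cos\theta)=\left(\frac{2}{\pi l\sin\theta}\right)^{1/2}\cos\left[(l+\tfrac12)\theta-\tfrac\pi4\right]+O(l^{-3/2}), \tag{4}
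$$

the latter uniformly on compact subsets of $(0,\pi)$.

### 2.2 Taper sets

A *taper set* of size $N$ and bandwidth $L$ consists of real functions $g_1,\dots,g_N$ with no power above degree $L$. They need not be orthogonal. Non-negative weights are absorbed into them, so that $\sum_\alpha\|g_\alpha\|^2=1$.

Let the data $d$ be zero-mean, Gaussian and isotropic, with spectrum $S_l$ (signal plus noise). Apart from a constant noise correction, the estimate is

$$
\hat S_l=\frac1{2l+1}\sum_{\alpha}\sum_m\left|\int_\Omega g_\alpha\, d\,Y^*_{lm}\,d\Omega\right|^2. \tag{5}
$$

The *kernel*, *footprint* and *degree distribution* of the set are

$$
k(x,y)=\sum_\alpha g_\alpha(x)g_\alpha(y),\qquad \rho(x)=k(x,x),\qquad q_p=\sum_\alpha\|\mathsf P_pg_\alpha\|^2. \tag{6}
$$

Both $\rho$ and $q$ have total mass one, and $k^2(x,y)\le\rho(x)\rho(y)$. As in DS, the mean of (5) is $\sum_{l'}M_{ll'}S_{l'}$, with coupling matrix

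$$
M_{ll'}=(2l'+1)\sum_pq_p\begin{pmatrix}l&p&l'\\0&0&0\end{pmatrix}^2. \tag{7}
$$

Since $M_{0p}=q_p$, prescribing the coupling matrix is the same as prescribing $q$.

Put $\mathsf Z=\sum_\alpha g_\alpha\mathsf P_lg_\alpha$, an operator with kernel $(2l+1)kP_l$. The variance of the Gaussian quadratic form (5) is

$$
2(2l+1)^{-2}\sum_{pp'}S_pS_{p'}\|\mathsf P_p\mathsf Z\mathsf P_{p'}\|^2_{\rm HS},
$$

where HS denotes the Hilbert–Schmidt norm. Only degrees within $L$ of $l$ contribute. If the spectrum is flat across that band, the ratio of this variance to the whole-sphere value $2S_l^2/(2l+1)$ is

$$
\sigma_l^2=\iint k^2\,W_l=\sum_{p\le2L}\hat W_l(p)\sum_{\alpha\beta}\|\mathsf P_p(g_\alpha g_\beta)\|^2. \tag{8}
$$

This is the variance ratio studied by DS, and the quantity we minimize. For an arbitrary spectrum, the true ratio lies between $\sigma_l^2\min(S_p/S_l)^2$ and $\sigma_l^2\max(S_p/S_l)^2$, with the extremes taken over the band. Eq. (8) with $l=\infty$ gives the limit of $\sigma_l^2$ at high degree.

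### 2.3 Three elementary bounds

First, eqs (2) and (8) show that

$$
\sigma_\infty^2\le\sigma_l^2\le\sigma_\infty^2\exp\left[\frac{L(2L+1)}{(2l+1)^2-4L^2}\right],\qquad l\ge L. \tag{9}
$$

Asymptotic statements about $\sigma_\infty^2$ therefore apply to $\sigma_l^2$ whenever $l/L\to\infty$.

Second, let $V$ be positive definite. Dropping the terms with $\alpha\ne\beta$ and using convexity, we have

$$
\iint k^2V=\sum_{\alpha\beta}\langle g_\alpha g_\beta,Vg_\alpha g_\beta\rangle\ge\sum_\alpha\langle g_\alpha^2,Vg_\alpha^2\rangle\ge\frac{\langle\rho,V\rho\rangle}{N}. \tag{10}
$$

Writing $I_l(\rho)=\langle\rho,W_l\rho\rangle$, we obtain $\sigma_l^2\ge I_l(\rho)/N\ge1/N$.

Third, let $k_x(\theta)$ be the mean of $k(x,y)$ over the points $y$ at distance $\theta$ from $x$. This is a cosine polynomial of degree at most $L$, with $k_x(0)=\rho(x)$. Let $v(\theta)=\sum_jv_je^{ij\theta}$ be a real, even trigonometric polynomial with $v_j=1$ for $|j|\le L$. Then $\rho(x)=\pi^{-1}\int_0^\pi k_xv\,d\theta$. Since $W_\infty\,d\nu=d\theta/\pi$, the Cauchy–Schwarz inequality gives, for any weight $h(\theta)>0$,

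$$
\|\rho\|^2\le\left(\frac1\pi\int_0^\pi\frac{v^2}{h}\,d\theta\right)\iint k^2\,h\,W_\infty. \tag{11}
$$

Taking $h=1$ and $v_j=0$ for $|j|>L$ yields

$$
\sigma_\infty^2\ge\frac{\|\rho\|^2}{2L+1}. \tag{12}
$$

### 2.4 Two standards of comparison

Let $\mathsf B=\sum_{p\le L}\mathsf P_p$, and let $\mathsf D$ be multiplication by $1_R$. The Slepian functions $\psi_\alpha$ are the orthonormal bandlimited eigenfunctions of $\mathsf{BDB}$, with eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$. We round the Shannon number down to $K=\lfloor f(L+1)^2\rfloor$.

The *full estimate* uses the tapers $\psi_\alpha/\sqrt K$ with $\alpha\le K$. Its kernel, footprint and variance ratio are denoted by $k_K$, $\rho_K$ and $(\sigma_l^2)^{\rm MT}$. If the Slepian functions are instead weighted by their eigenvalues, the degree distribution is exactly $q_p^0=(2p+1)/(L+1)^2$ for $p\le L$, because $\operatorname{tr}(\mathsf{DP}_p)=f(2p+1)$.

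The *periodogram* uses the single window $1_R/\sqrt f$. Its variance ratio for a white spectrum is

$$
(\sigma_l^2)^{\rm SP}=I_l(\rho_R). \tag{13}
$$

This lies between $1$ and $1/f$, and tends to $I_\infty(\rho_R)$ as $l\to\infty$.

## 3 S T A T E M E N T &nbsp; O F &nbsp; T H E &nbsp; P R O B L E M

We wish to minimize (8) over taper sets of size $N$. In every limit below, $R$ is fixed, $L\to\infty$, and $N$ may depend on $L$.

A substitute for the full estimate should measure the same thing in the same place. We call a sequence of taper sets *faithful* if

$$
\sum_p|q_p-q_p^0|\to0,\qquad\int_R\rho\to1,\qquad \int(\rho-\rho_R)\,Y_{pm}\to0\quad\text{for each }p,m. \tag{14}
$$

**Result 1.** *Suppose that $N/K\to0$. Every faithful sequence of taper sets satisfies*

$$
\sigma_l^2\ge(1-o(1))\left[(\sigma_l^2)^{\rm MT}+\frac{(\sigma_l^2)^{\rm SP}}{N}\right] \tag{15}
$$

*uniformly in $0\le l\le\infty$. Conversely, draw $N$ orthonormal functions uniformly at random from the span of $\psi_1,\dots,\psi_K$, and weight them equally. With probability one, these sets are faithful and attain (15) asymptotically, uniformly in $l$.*

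The next result involves neither a region nor a limit. It says that the penalties in (10) and (12) must essentially both be paid.

**Result 2.** *Every taper set of size $N\ge3$ and bandwidth $L$ satisfies*

$$
\sigma_l^2\ge\frac{I_\infty(\rho)}{N}+(1-\varepsilon_N)\frac{\|\rho\|^2}{2L+1},\qquad\varepsilon_N=18\sqrt{\frac{\ln N}{N}}, \tag{16}
$$

*for all $L\le l\le\infty$. When $N$ is a square, $\varepsilon_N$ cannot be replaced by a number smaller than $(2\sqrt N-1)/N$.*

Finally we leave the coupling and the footprint free. Define

$$
J=\inf_\varrho\left[\frac{\|\varrho\|^2}{2L+1}+\frac{I_\infty(\varrho)}{N}\right], \tag{17}
$$

where $\varrho$ ranges over the square-integrable probability densities that vanish outside $R$.

**Result 3.** *Let $N\ge1$ depend arbitrarily on $L$. Every sequence of taper sets with $\int_R\rho\to1$ satisfies $\sigma_l^2\ge(1-o(1))J$, uniformly in $l\ge L$. Some such sequence has $\sigma_\infty^2\sim J$. For $R=\Omega$ we have $J=1/(2L+1)+1/N$.*

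Sections 4–6 prove Result 1. Sections 7 and 8 prove Results 2 and 3.

## 4 T H E &nbsp; F U L L &nbsp; E S T I M A T E

### 4.1 Whole-sphere tapers

When $R=\Omega$, the kernel of the full estimate is

$$
b_L(\theta)=\sum_{p\le L}q_p^0P_p(\cos\theta)=\frac{P_L^{(1,0)}(\cos\theta)}{L+1}. \tag{18}
$$

The standard bound for Jacobi polynomials (Szegő 1975, eq. 4.5.3 and Theorem 7.32.2) gives $b_L^2\le C/(L^3\theta^2\sin\theta)$. Hence, for $T\ge1$,

$$
\int b_L^2\,d\nu=\frac1{(L+1)^2},\qquad\int_{\theta>T/L}b_L^2\,d\nu\le\frac{C}{TL^2}. \tag{19}
$$

Put $\tau_l=\min(l+1,L)/L^2$. For any kernel $X(x,y)$ and any $0<\epsilon\le1$,

$$
|X|\le C\quad\text{and}\quad\iint X^2\le\frac{C\epsilon^2}{L^2}\qquad\text{imply}\qquad\iint X^2W_l\le C'\epsilon\,\tau_l. \tag{20}
$$

For $l<L$ this follows from $W_l\le2l+1$. For $l\ge L$, use $W_l\le2/\sin\theta$ and split the integral at $\sin\theta=\epsilon/L$. Each part is $O(\epsilon/L)$.

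It follows that

$$
c\,\tau_l\le\int b_L^2W_l\,d\nu\le C\tau_l,\qquad\int_{\theta>T/L}b_L^2W_l\,d\nu\le CT^{-1/2}\tau_l. \tag{21}
$$

The upper bounds come from (19) and (20). For $l\ge L$, the lower bound comes from (9) and (12). For $l<L$, both $b_L$ and $P_l(\cos\theta)$ are convex combinations of $\cos j\theta$ with $j\le L$. They therefore exceed $\frac12$ on $\theta\le1/(2L)$, and that interval supplies the lower bound.

### 4.2 A general region

We compare the first two moments of the eigenvalues, as in Landau (1967). Let

$$
w(\theta)=\sum_p\|\mathsf P_p1_R\|^2P_p(\cos\theta)
$$

be the probability that both members of a random pair at distance $\theta$ lie in $R$. It is continuous, with $w(0)=f$. By (19),

$$
\sum_\alpha\lambda_\alpha^2=(L+1)^4\int b_L^2\,w\,d\nu\sim f(L+1)^2=\sum_\alpha\lambda_\alpha .
$$

The eigenvalues lie in $[0,1]$ and their sum is below $K+1$, so $\sum_\alpha\lambda_\alpha^2\le1+\sum_{\alpha\le K}\lambda_\alpha$. Thus $\sum_{\alpha\le K}\lambda_\alpha\sim K$, and hence also $\sum_{\alpha\le K}\lambda_\alpha^2\sim K$.

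Equal weights and eigenvalue weights consequently differ by $o(1)$ in total, and so do their degree distributions. Moreover, $\rho_K\le(L+1)^2/K\to1/f$ and $\int_R\rho_K\to1$, so $\|\rho_K-\rho_R\|\to0$. The full estimate is therefore faithful.

Let $\Pi$ project onto the span of $\psi_1,\dots,\psi_K$. Then

$$
\|\Pi-\mathsf{DBD}\|^2_{\rm HS}=K-2\sum_{\alpha\le K}\lambda_\alpha^2+\sum_\alpha\lambda_\alpha^2=o(K).
$$

The uniformly bounded kernels $k_K$ and $k_*=f^{-1}1_R(x)1_R(y)\,b_L$ thus satisfy $\iint(k_K-k_*)^2=o(L^{-2})$. By (20) and (21), we may replace $k_K$ by $k_*$ in (8), with relative error $o(1)$. Since $\iint k_*^2W_l=f^{-2}\int b_L^2\,w\,W_l\,d\nu$, the tail bound in (21) and the continuity of $w$ give

$$
(\sigma_l^2)^{\rm MT}\sim\frac1f\int b_L^2W_l\,d\nu\qquad\text{uniformly in }0\le l\le\infty. \tag{22}
$$

The Mehler–Heine formula gives $b_L(t/L)\to2J_1(t)/t$, where $J_1$ is the Bessel function, and $\int_0^\infty J_1^2(t)\,t^{-2}dt=4/(3\pi)$. Using the tail bound once more, we find

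$$
(\sigma_\infty^2)^{\rm MT}\sim\frac{\kappa}{f\,(2L+1)},\qquad\text{where}\qquad\kappa=\frac{32}{3\pi^2}\approx1.081. \tag{23}
$$

This is the large-$L$ counterpart of the rule $f^{-0.88}/(2L+1)$ that DS fitted for $L\le20$.

## 5 R A N D O M &nbsp; T A P E R S

### 5.1 The average draw

Let $K\ge3$ and $N\le K$. Let $U$ be uniformly distributed on $SO(K)$, and put

$$
g_\alpha=N^{-1/2}\sum_{\beta\le K}U_{\beta\alpha}\psi_\beta,\qquad\alpha=1,\dots,N. \tag{24}
$$

Let $Q$ project onto the first $N$ columns of $U$, and let $\psi=(\psi_1,\dots,\psi_K)^{\sf T}$. Then $k-k_K=\psi(x)^{\sf T}H\psi(y)$, where $H=Q/N-I/K$.

The matrix $H$ is symmetric and traceless. It has mean zero and squared Hilbert–Schmidt norm $1/N-1/K$. Its distribution is invariant under conjugation by $SO(K)$, which acts irreducibly on the traceless symmetric matrices. Its covariance is therefore a multiple of the identity on that space, whose dimension is $(K-1)(K+2)/2$.

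The traceless symmetric part of $\psi(x)\psi(y)^{\sf T}$ has squared norm

$$
\tfrac12K^2\left[\rho_K(x)\rho_K(y)+(1-2/K)\,k_K^2(x,y)\right].
$$

Writing $\mathbb E$ for the average over $U$, we obtain the exact formula

$$
\mathbb E\,\sigma_l^2=(\sigma_l^2)^{\rm MT}+\left(\frac1N-\frac1K\right)\frac{K^2}{(K-1)(K+2)}\left[I_l(\rho_K)+\left(1-\frac2K\right)(\sigma_l^2)^{\rm MT}\right]. \tag{25}
$$

By section 4, $I_l(\rho_K)-I_l(\rho_R)\to0$ and $(\sigma_l^2)^{\rm MT}=O(1/L)$, both uniformly in $l$. When $N/K\to0$, the right side of (25) is therefore uniformly asymptotic to the bracket in (15).

### 5.2 One draw fits all

We use concentration of measure on $SO(K)$ (Meckes 2019, Theorem 5.17). If $G(U)$ has Lipschitz constant $\Lambda$ in the Hilbert–Schmidt norm, then

$$
\operatorname{Prob}\big(|G-\mathbb EG|\ge t\big)\le2\exp(-cKt^2/\Lambda^2), \tag{26}
$$

with $c$ an absolute constant.

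Take $G=(\sigma_l^2)^{1/4}$. This is $(2l+1)^{-1/4}$ times the Schatten 4-norm of the block operator $(g_1\mathsf P_l\ \cdots\ g_N\mathsf P_l)$, so it is a seminorm in the tapers. For tapers of any normalization, the bounds $k^2\le\rho(x)\rho(y)$ and $W_l\le2l+1$ give

$$
G\le(2l+1)^{1/4}\Big(\sum_\alpha\|g_\alpha\|^2\Big)^{1/2}.
$$

Hence $\Lambda\le(2l+1)^{1/4}N^{-1/2}$. Also $N^{-1/4}\le\mathbb EG\le(\mathbb E\sigma_l^2)^{1/4}$. Setting $t=\eta N^{-1/4}$ in (26), we find

$$
\operatorname{Prob}\big(\sigma_l^2>(1+\eta)^4\,\mathbb E\sigma_l^2\big)\le2e^{-c\eta^2L},\qquad l\le L^2.
$$

These probabilities are summable over $l\le L^2$ and over $L$. For $l>L^2$, eq. (9) shows that $\sigma_l^2$ and its mean are within a factor $1+O(L^{-2})$ of their values at $l=L^2$. By the Borel–Cantelli lemma, almost surely $\sigma_l^2\le(1+o(1))\,\mathbb E\sigma_l^2$, uniformly in $l$.

It remains to check faithfulness. For a symmetric operator $\Phi$ of norm at most one, the function $\sum_\alpha\langle g_\alpha,\Phi g_\alpha\rangle$ has Lipschitz constant at most 2. Its mean is its value for the full estimate. We apply (26) to the $2^{L+1}$ operators $\sum_{p\le L}\pm\mathsf P_p$, to $\mathsf D$, and to multiplication by any fixed, suitably scaled real harmonic. Because $K$ is of order $L^2$, the failure probabilities are summable in each case. The three conditions (14) thus pass almost surely from the full estimate to the tapers (24).

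## 6 N O &nbsp; B E T T E R &nbsp; T H A N &nbsp; R A N D O M

We now prove (15). Since $l=\infty$ is a limit of finite degrees, it suffices to treat an arbitrary sequence of finite degrees $l=l_L$. After passing to a subsequence, either $l$ is constant or $l\to\infty$.

If $l$ is constant, then $(\sigma_l^2)^{\rm MT}=O(1/K)=o(1/N)$, and $I_l(\rho)\to I_l(\rho_R)$ by (14). In this case (15) follows from (10).

Suppose then that $l\to\infty$. Let $\Gamma(\theta)\ge0$ be the mean of $k^2$ over pairs at distance $\theta$. Then $\sigma_l^2=\int\Gamma W_l\,d\nu$, and $\Gamma$ is positive definite by (10). We shall collect the first term of (15) from nearby pairs and the second from distant pairs.

### 6.1 Nearby pairs

The mean of $k$ over pairs at distance $\theta$ is $\sum_pq_pP_p(\cos\theta)$. By (14), this equals $b_L(\theta)+o(1)$, uniformly in $\theta$. By the Cauchy–Schwarz inequality, pairs with $x\in R$ contribute at most $\sqrt{f\Gamma}$ in absolute value. Pairs with $x\notin R$ contribute at most $(\int_{\Omega\setminus R}\rho)^{1/2}=o(1)$. Hence $f\Gamma\ge b_L^2-o(1)$ uniformly.

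Integrate this against $W_l\,d\nu$ over $\theta\le T/L$, where that measure has mass $O(\tau_l)$ for fixed $T$. Then let $T\to\infty$, using (21) and (22). For every fixed $\theta_0>0$ we obtain

$$
\int_0^{\theta_0}\Gamma W_l\,d\nu\ge(1-o(1))\,(\sigma_l^2)^{\rm MT}. \tag{27}
$$

### 6.2 Distant pairs

The difficulty is that $W_l$ has $l$ zeros, and a taper set might concentrate $\Gamma$ near them. Positive definiteness prevents any gain from this. We first show that

$$
\int\Gamma\,\omega_l\,d\nu\le C\sigma_l^2. \tag{28}
$$

The kernel $\varphi=(l+1)^2b_l^2$ is non-negative, has mean one, and has degree $2l$. By (2), the convolution $V=W_\infty*\varphi$ satisfies $\hat V(p)\le\hat W_l(p)$ for every $p$. Since $\Gamma$ is positive definite, $\int\Gamma V\,d\nu\le\sigma_l^2$. On the other hand, $\varphi$ has mass at least $c$ in $\theta\le1/(2l)$, so $V\ge c/(\sin\theta+1/l)\ge c'\omega_l$. This proves (28).

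By (27), (28) and $\sigma_l^2\ge1/N$, there is a further subsequence along which

$$
\frac{(\sigma_l^2)^{\rm MT}}{\sigma_l^2}\to\gamma_1,\qquad\frac1{N\sigma_l^2}\to\gamma_2,\qquad\frac{\Gamma\,d\theta}{\pi\sigma_l^2}\to d\mu,\qquad e^{i(2l+1)\theta}\,\frac{\Gamma\,d\theta}{\pi\sigma_l^2}\to d\zeta .
$$

Here $\mu$ and $\zeta$ are finite measures on $(0,\pi)$, and the convergence is against continuous functions of compact support.

Suppose that functions $u_L$ satisfy $|u_L|\le C\omega_l^{1/2}$. By (28), the part of $\sigma_l^{-2}\int\Gamma u_L\,d\nu$ that comes from $\sin\theta<\epsilon$ is $O(\sqrt\epsilon)$ once $l$ is large. The endpoints therefore contribute nothing to the limits of such integrals. We make two choices of $u_L$.

First take $u_L=F_\delta$. The limit is $\int(F_\delta/W_\infty)\,d\mu\le\int d\mu$. By (10), (14) and Fatou's lemma applied to the harmonic coefficients of $\rho$, it is at least $\gamma_2\langle\rho_R,F_\delta\rho_R\rangle$. Letting $\delta\downarrow0$ gives

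$$
\int d\mu\ge\gamma_2\,I_\infty(\rho_R). \tag{29}
$$

Next take $u_L=\sqrt l\,P_{2l-2j}(\cos\theta)$ with $j\ge0$ fixed, which is admissible by (3). The integral is non-negative because $\Gamma$ is positive definite. In the limit, eq. (4) gives

$$
\operatorname{Re}\int\sqrt{\sin\theta}\;e^{-i(\theta/2+\pi/4)}\,e^{-2ij\theta}\,d\zeta\ge0 .
$$

Multiply by $a_jr^j$, where $\frac12\le r<1$, and sum over $j$. The factor $e^{-2ij\theta}$ is replaced by $(1-re^{-2i\theta})^{-1/2}$. The integrand stays bounded as $r\uparrow1$, because $|1-re^{-2i\theta}|\ge2\sqrt r\sin\theta$. It tends to the constant $-i/\sqrt2$, because $1-e^{-2i\theta}=2\sin\theta\,e^{i(\pi/2-\theta)}$. Dominated convergence yields

$$
\operatorname{Im}\int d\zeta\ge0. \tag{30}
$$

### 6.3 Adding the two

By (4), on compact subsets of $(0,\pi)$,

$$
W_l\,d\nu=\big[1+\sin(2l+1)\theta+o(1)\big]\,d\theta/\pi .
$$

Let $0\le\chi\le1$ be continuous, with compact support in $(0,\pi)$. Choose $\theta_0$ in (27) to the left of that support. Then

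$$
1\ge\gamma_1+\int\chi\,d\mu+\operatorname{Im}\int\chi\,d\zeta .
$$

Letting $\chi\uparrow1$ and using (29) and (30), we get $1\ge\gamma_1+\gamma_2I_\infty(\rho_R)$. The right side is the limit of the bracket in (15) divided by $\sigma_l^2$. This proves (15), and with section 5 it completes the proof of Result 1.

## 7 A &nbsp; B O U N D &nbsp; F O R &nbsp; A L L &nbsp; T A P E R S

### 7.1 An explicit inequality

By (9), it is enough to prove Result 2 for $l=\infty$. Fix an integer $n\ge1$, and write $W_\infty=F_{1/n}+hW_\infty$. Direct calculation shows that $h>0$ and

$$
\frac1h\le1+n\sin\theta+2n^2\sin^2\theta,\qquad\int hW_\infty\,d\nu=\frac2\pi\arctan\frac1n\le\frac{2}{\pi n}.
$$

The second relation bounds the operator norm of $hW_\infty$. Eq. (10) therefore gives

$$
\iint k^2F_{1/n}\ge\frac1N\left[I_\infty(\rho)-\frac{2}{\pi n}\|\rho\|^2\right]. \tag{31}
$$

For the remaining part we use (11) with the de la Vallée Poussin kernel

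$$
v(\theta)=\frac{\sin[(2L+n)\theta/2]\,\sin(n\theta/2)}{n\sin^2(\theta/2)} .
$$

Its coefficients equal one for $|j|\le L$ and fall linearly to zero at $|j|=L+n$. Parseval's identity gives

$$
\frac1\pi\int_0^\pi v^2\,d\theta\le2L+n,\qquad\frac1\pi\int_0^\pi v^2\sin^2\theta\,d\theta\le\sum_j(v_{j+1}-v_j)^2=\frac2n .
$$

With $z=\sin(\theta/2)$, we have $|v|\le\min\{2L+n,\,1/z,\,1/(nz^2)\}$ and $\sin\theta\,d\theta=4z\,dz$. Hence

$$
\frac1\pi\int_0^\pi v^2\sin\theta\,d\theta\le\frac4\pi\big[1+\ln(1+2L/n)\big].
$$

Inserting these three bounds in (11) and adding (31), we obtain

$$
\sigma_\infty^2\ge\frac{I_\infty(\rho)}N+\left\{\frac1{2L+n\left[7+\frac4\pi\ln(1+2L/n)\right]}-\frac2{\pi nN}\right\}\|\rho\|^2. \tag{32}
$$

At practical sizes, (32) is more informative than (16). For example, $n=3$ shows that no 81 tapers of bandwidth 40 have $\sigma_\infty^2<1.5/81$. Eqs (10) and (12) each guarantee only $1/81$.

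### 7.2 Choosing the split

Put $B=2L+1$ and $t=\sqrt{N\ln N}$. For $N\ge3$ we have $1+t\le N$ and $\ln N>1$.

If $B\le t$, then (12) and $I_\infty(\rho)\le\|\rho\|^2$ give (16) with $B/N\le t/N$ in place of $\varepsilon_N$.

If $B>t$, take $n=\lceil B/t\rceil\le2B/t$. The expression in braces in (32) is then at least

$$
\frac1B\left[1-\frac2t\left(7+\frac4\pi\ln N\right)-\frac{2t}{\pi N}\right]\ge\frac{1-\varepsilon_N}{B}.
$$

This proves (16).

### 7.3 The size of the remainder

Consider the normalized Dirichlet kernel

$$
\Delta_L(\theta)=\frac{\sin(L+\frac12)\theta}{(2L+1)\sin(\theta/2)}=\frac{\sin(L+1)\theta+\sin L\theta}{(2L+1)\sin\theta},\qquad\int\Delta_L^2W_\infty\,d\nu=\frac1{2L+1}. \tag{33}
$$

Squaring the Legendre generating function gives $\sin(j+1)\theta/\sin\theta=\sum_{i=0}^jP_iP_{j-i}$. Thus $\Delta_L$ is positive definite on the sphere. It is the kernel of a set of $N=(L+1)^2$ weighted real harmonics, with $\rho=1$ and $\sigma_\infty^2=1/(2L+1)$. For this set, (16) requires $\varepsilon_N\ge(2L+1)/N=(2\sqrt N-1)/N$. This completes the proof of Result 2.

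## 8 T H E &nbsp; B E S T &nbsp; T A P E R S &nbsp; F O R &nbsp; A &nbsp; R E G I O N

Put $u=N/(N+2L+1)$. Then (17) becomes

$$
J=\left(\frac1N+\frac1{2L+1}\right)E(u),\qquad\text{where}\qquad E(u)=\inf_\varrho\left[(1-u)I_\infty(\varrho)+u\|\varrho\|^2\right].
$$

The function $E$ lies between $1$ and $1/f$, so it equals one when $R=\Omega$. As an infimum of linear functions it is concave and upper semicontinuous, and hence continuous on $[0,1]$.

### 8.1 Lower bound

Replacing $\rho$ by $1_R\rho$ increases neither $I_\infty(\rho)$ nor $\|\rho\|^2$, and it changes the mass by $o(1)$. When $N\ge\sqrt L$ we have $\varepsilon_N\to0$, so (16) gives $\sigma_l^2\ge(1-o(1))J$. When $N<\sqrt L$ we have $u\to0$ and $J\sim E(0)/N$, so (9) and (10) give the same conclusion.

### 8.2 Construction

Fix $\eta>0$. By continuity and compactness, there is a finite list of densities that comes within $\eta$ of $E(u)$ at every $u$. Approximate their square roots in $L^4(\Omega)$ by bandlimited functions $\phi$, with $\int\phi^2=1$ and $\int_R\phi^2\ge1-\eta$. We can arrange that, for every $L$ and $N$, one of the densities $\phi^2$ makes the bracket in (17) at most $(1+2\eta)J$. Let $L_0$ be the largest bandwidth in this finite list.

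Let $\xi_1,\dots,\xi_N$ be independent zero-mean Gaussian fields with covariance $\Delta=\Delta_{L-L_0}$. Put $g_\alpha=\phi\,\xi_\alpha/\sqrt N$. These tapers have bandwidth $L$, and

$$
\mathbb E\,k^2(x,y)=\phi^2(x)\,\phi^2(y)\left[\frac1N+\left(1+\frac1N\right)\Delta^2\right].
$$

By (33), therefore,

$$
\mathbb E\iint k^2W_\infty\le\frac{I_\infty(\phi^2)}N+\left(1+\frac1N\right)\frac{\|\phi^2\|^2}{2(L-L_0)+1}\le(1+2\eta+o(1))\,J. \tag{34}
$$

By Markov's inequality, $\iint k^2W_\infty$ is at most $1+\eta$ times its mean with probability at least $\eta/(1+\eta)$. The masses $\int\rho$ and $\int_R\rho$ have means $1$ and $\int_R\phi^2$. Their variances are at most $2\iint\phi^2(x)\phi^2(y)\Delta^2$, which tends to zero.

For all large $L$, some realization therefore satisfies the Markov bound and has both masses within $\eta$ of their means. Normalizing it, and then letting $\eta\to0$ slowly with $L$, proves Result 3.

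## 9 P O L A R &nbsp; C A P S : &nbsp; A N &nbsp; E X A M P L E

By Result 1 and eq. (23), the best faithful tapers with $N/K\to0$ have

$$
\sigma_\infty^2\sim(\sigma_\infty^2)^{\rm MT}\left(1+\frac{N_*}{N}\right),\qquad\text{where}\qquad N_*=\kappa^{-1}f\,(2L+1)\,I_\infty(\rho_R). \tag{35}
$$

We evaluate this for a single or double polar cap of radius $\Theta<90^\circ$.

Since $\hat W_\infty(p)=P_p^2(0)$, the Funk–Hecke formula identifies $I_\infty(\varrho)$ as the mean square of the great-circle averages of $\varrho$. These averages have mean one, and only a fraction $\sin\Theta$ of all great circles meet $R$. Hence $I_\infty(\varrho)\ge1/\sin\Theta$ for every density on $R$.

A random great circle that meets a cap does so in an arc of half-length

$$
s(z)=\arctan\big(\tan\Theta\,\sqrt{1-z^2}\big),
$$

with $z$ uniform on $[0,1]$. Thus $I_\infty(\rho_R)\sin\Theta=\int s^2dz/(\int s\,dz)^2$.

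Let $s_0$ be the multiple of $\sqrt{1-z^2}$ with the same integral as $s$. Because the arctangent is concave, $s_0-s$ changes sign once, from positive to negative. The sum $s_0+s$ is decreasing, so $\int(s_0^2-s^2)\,dz\ge0$. For $s_0$ the ratio of integrals is $\frac23/(\frac\pi4)^2=\kappa$. Consequently

$$
\frac1{\sin\Theta}\le I_\infty(\rho_R)\le\frac{\kappa}{\sin\Theta}, \tag{36}
$$

and the upper bound is asymptotically exact as $\Theta\to0$.

For a single cap $f=\sin^2(\Theta/2)$. Letting first $L\to\infty$ and then $\Theta\to0$, we find that the factors of $\kappa$ cancel and $N_*/\sqrt K\to1$. In this limit, the price of using $N$ tapers in place of $K$ is a factor

$$
1+\frac{\sqrt K}{N} \tag{37}
$$

in the high-degree variance.

For any single or double cap with $\Theta<90^\circ$, the bounds above and $\|\varrho\|^2\ge1/f$ also give

$$
\frac1{f(2L+1)}+\frac1{N\sin\Theta}\le J\le\frac1{f(2L+1)}+\frac{\kappa}{N\sin\Theta}. \tag{38}
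$$

Comparison with (35) shows that the random tapers (24) are asymptotically within 8.1 per cent, in high-degree variance, of the best $N$ tapers concentrated in $R$, whatever their coupling matrix or footprint.

One of the cosmological examples of DS is a double cap with $\Theta=80^\circ$ and $L=40$, for which $K=1389$. Evaluated at this finite bandwidth, eqs (35) and (36) put $N_*$ between 62 and 68. They suggest that 300 random tapers would lengthen the error bars by about 10 per cent. The exact mean variance at any finite size is given by (25).

## 10 O V E R V I E W &nbsp; A N D &nbsp; C O N C L U S I O N

In one dimension, the multitaper variance is governed by the larger of two penalties, one for the number of tapers and one for the bandwidth. On the sphere, for large bandwidths, the penalties add. The bandwidth limits what can be achieved at nearby pairs of points, the number of tapers limits what can be achieved at distant pairs, and the variance (8) sums over both.

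For a fixed region and faithful tapers, the two terms of (15) balance when $N$ is of order $L^2/\min(l+1,L)$. At the lowest degrees, a fixed fraction of the Shannon number is needed to stay within a fixed factor of the full variance. At degrees $l\ge L$, the full variance is recovered asymptotically if and only if $N/\sqrt K\to\infty$. To leading order, no faithful design with $N/K\to0$ improves on random combinations of the Slepian functions.

Results 1 and 3 carry no rate of convergence, whereas eqs (16), (25) and (32) hold at finite sizes. The uniform coverage required in (14) holds only after local averaging, and the footprint of a few random tapers is speckled. For coloured spectra our conclusions hold up to the factors stated after (8). We have not treated negative or data-dependent weights, or estimates that are subsequently averaged over several degrees.

## R E F E R E N C E S

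Adams, J. C., 1878. On the expression of the product of any two Legendre's coefficients by means of a series of Legendre's coefficients, *Proc. R. Soc. Lond.*, **27**, 63–71.

Andén, J. & Romero, J. L., 2020. Multitaper estimation on arbitrary domains, *SIAM J. Imaging Sci.*, **13**, 1565–1594.

Dahlen, F. A. & Simons, F. J., 2008. Spectral estimation on a sphere in geophysics and cosmology, *Geophys. J. Int.*, **174**, 774–807 (arXiv:0705.3083).

Girard, D. A., 1989. A fast 'Monte-Carlo cross-validation' procedure for large least squares problems with noisy data, *Numer. Math.*, **56**, 1–23.

Hutchinson, M. F., 1989. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines, *Commun. Stat. Simul. Comput.*, **18**, 1059–1076.

Landau, H. J., 1967. Necessary density conditions for sampling and interpolation of certain entire functions, *Acta Math.*, **117**, 37–52.

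Marceca, F., Romero, J. L. & Speckbacher, M., 2026. Sample rates for covariance estimation on the sphere, arXiv:2612.37746.

Meckes, E. S., 2019. *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press.

Onsager, L., 1939. Electrostatic interaction of molecules, *J. Phys. Chem.*, **43**, 189–196.

Simons, F. J., Dahlen, F. A. & Wieczorek, M. A., 2006. Spatiospectral concentration on a sphere, *SIAM Rev.*, **48**, 504–536.

Szegő, G., 1975. *Orthogonal Polynomials*, 4th edn, Am. Math. Soc.

Thomson, D. J., 1982. Spectrum estimation and harmonic analysis, *Proc. IEEE*, **70**, 1055–1096.

Welch, L. R., 1974. Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inf. Theory*, **20**, 397–399.

Wieczorek, M. A. & Simons, F. J., 2005. Localized spectral analysis on the sphere, *Geophys. J. Int.*, **162**, 655–675.

Wieczorek, M. A. & Simons, F. J., 2007. Minimum-variance multitaper spectral estimation on the sphere, *J. Fourier Anal. Appl.*, **13**, 665–692.
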